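# Estimating Average-Case Robustness with Optimally Few Passes via Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

The average-case robustness of a classifier at a point is the probability that its prediction survives Gaussian input noise. For a linear or linearized model with $C$ classes, there are two standard ways to compute it to accuracy $\varepsilon$. Monte Carlo sampling takes $\varepsilon^{-2}$ forward passes, and the analytical estimators of Han, Srinivas and Lakkaraju take one backward pass per competing class. We ask whether mixing the two kinds of passes can beat both, and show that it can. In dimension $d$, the optimal number of passes is
$$\Theta\big(\min\{C,\ d,\ \varepsilon^{-1}\log C,\ \varepsilon^{-2}\}\big).$$
Our estimator is unbiased and returns all $C$ class probabilities at once. After $T$ passes its Euclidean error is $O((1+h)/T)$, where $h\le\ln C$ is the entropy of the prediction under noise. For bounded entropy this improves quadratically on Monte Carlo, whatever $C$ and $d$ are. We also prove that the dependence on $h$ is optimal, and that forward passes alone cannot beat the Monte Carlo rate.

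## 1 Introduction

Han et al. [2024] measure the vulnerability of a data point by the probability $p^{\rm robust}_\sigma$ that a classifier keeps its prediction under noise $\mathcal N(0,\sigma^2I)$. To avoid Monte Carlo sampling, they linearize the network and evaluate a multivariate normal CDF. This moves the sampling into logit space, where it no longer involves the network.

The covariance in that CDF, however, is built from the gradients of all $C-1$ decision boundary functions. This is cheap for ten classes and expensive when the classes are the tokens of a vocabulary. One seems forced to pay either for the classes, with $C-1$ backward passes, or for the accuracy, with $\varepsilon^{-2}$ forward passes.

In this work, we ask how many passes are really needed. The answer can be far below both numbers. For example, when $C=d=\varepsilon^{-2}$, both methods take order $C$ passes, while the optimum has order $\sqrt C\log C$. Our contributions are as follows.

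1. We construct an unbiased estimator of all class probabilities of a linear model. It reaches Euclidean error $\varepsilon$ with $O((1+h)/\varepsilon)$ passes, where $h$ is the entropy of the noisy prediction. It does not need to know $h$ and assumes nothing about the weights.

2. We prove a matching lower bound for all adaptive randomized algorithms. This determines the number of passes up to an absolute constant, jointly in $C$, $d$ and $\varepsilon$.

3. We show that the improvement requires backward passes. We also extend the estimator, without bias, to non-linear networks. There, the Monte Carlo cost is multiplied by the probability that the network and its linearization disagree.

To our knowledge, no earlier method improves on $O(\min\{C,d,\varepsilon^{-2}\})$ passes. Our results count passes through the model. The remaining arithmetic is polynomial but large, and we have optimized neither it nor the constants.

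## 2 Related Work

**Robustness estimation.** Randomized smoothing estimates class probabilities by Monte Carlo [Cohen et al., 2019]. Han et al. [2024] introduce the Taylor and MMSE linearizations, and later work uses analytical or learned surrogates [Lin et al., 2026; Park et al., 2026]. The same choice between one backward pass per class and one forward pass per sample arises for linearized Bayesian networks [Antorán, 2024; Wieczorek et al., 2026]. In contrast, we determine the cost of the best possible algorithm for a given linearization.

**Multivariate normal probabilities.** The methods of Genz [1992], Teng et al. [2015] and Botev [2017] take the covariance as input, whereas we pay for access to it. Our first step, averaging over unit combinations of Gaussian samples, is classical Rao–Blackwellization [cf. Ghurye and Olkin, 1969]. Klartag and Regev [2011] analyze related random sections by spherical harmonics. We use such sections both to estimate probabilities and to choose backward passes.

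**Matrix–vector algorithms.** The closest precedent is Hutch++ [Meyer et al., 2021]. It estimates the trace of a positive semidefinite matrix with $O(1/\varepsilon)$ products, by removing a subspace found with a randomized range finder [Halko et al., 2011]. We borrow this idea. Our target, however, is a non-linear function of the matrix, and the matrices that we must deflate cannot be queried. Integrating out directions chosen from gradients also appears in Liu and Owen [2023]. Using Gaussian inputs to neutralize adaptivity is standard in lower bounds [e.g., Braverman et al., 2020]. Our forward-only bound is a close relative of the norm estimation bound of Halikias et al. [2026, Theorem 7.1].

**Convex influences.** De et al. [2023, Proposition 69] prove that an intersection of $s$ halfspaces containing the origin has total convex influence $O(\log s)$. Lemma 2 is an entropy version of this bound for all decision regions together. Our hard instances are random linear images of polytopes of the kind introduced by Nazarov [2003].

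## 3 Robustness Estimation with Few Passes

In this section, we first set up the problem. We then derive an estimator that uses only forward passes, identify the single term that keeps it at the Monte Carlo rate, and reduce that term with backward passes. Full proofs are in Appendix A.

### 3.1 Notation and Preliminaries

Fix a classifier $f:\mathbb R^d\to\mathbb R^C$, an input $x$ with predicted class $t$, and a noise scale $\sigma$. A *linear model* assigns to $x+\sigma z$ the logits $b+Az$, where $A\in\mathbb R^{C\times d}$ has rows $a_1,\dots,a_C$. Let $F(z)\in\{e_1,\dots,e_C\}$ be its one-hot prediction, with ties going to the smallest index. For $z\sim\mathcal N(0,I_d)$, put
$$p=\mathbb E F(z),\qquad h(p)=\sum_j p_j\ln(1/p_j)\le \ln C .$$

Take $b=f(x)$ and $A=\sigma\nabla f(x)$. Then $p_t$ is the Taylor estimator $p^{\rm taylor}_\sigma$ of Han et al., and it equals $p^{\rm robust}_\sigma$ when $f$ is linear. Averaging $b$ and $A$ over a few fixed noisy copies of $x$ gives their MMSE estimator.

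**Definition 1.** A **forward pass** returns $Av$ for a chosen $v\in\mathbb R^d$. A **backward pass** returns $A^\top y$ for a chosen $y\in\mathbb R^C$. An algorithm knows $b$, accesses $A$ only through passes, and may be adaptive and randomized.

For a network, these are Jacobian–vector and vector–Jacobian products, each costing a constant number of network evaluations. We work in exact real arithmetic.

We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. The letters $K,c$ denote positive absolute constants that may change from line to line. For a function $\phi$ that is square-integrable under the Gaussian measure, define
$$H_\phi=\mathbb E\big[\phi(z)(zz^\top-I)\big],\qquad H_j=H_{F_j}.$$

### 3.2 Robustness Estimation via Random Sections

#### 3.2.1 Estimator 1: The Section Estimator

Let $G\in\mathbb R^{d\times N}$ be a standard Gaussian matrix. Monte Carlo computes $AG$ and classifies the $N$ columns of $G$. The same passes also reveal the logits $b+(AG)\theta$ at $G\theta$ for every unit vector $\theta$, and each $G\theta$ is again standard Gaussian.

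**Definition 2.** Let $S_\phi(G)=\mathbb E_\theta\,\phi(G\theta)$, where $\theta$ is uniform on the unit sphere of $\mathbb R^N$. The **section estimator** of $p_j$ is $S_{F_j}(G)$.

**Lemma 1.** *Let $N\ge4$. Then $\mathbb E S_\phi=\mathbb E\phi$ and*
$$\operatorname{Var}S_\phi\le\min\Big\{\frac{\operatorname{Var}\phi}{N},\ \frac{\|H_\phi\|_F^2}{2N}+\frac{3\operatorname{Var}\phi}{N^2}\Big\}.\tag{1}$$
*If $\phi$ is Lipschitz, then also*
$$\mathbb E\,\|N\nabla S_\phi(G)-H_\phi G\|_F^2\le12\operatorname{Var}\phi .\tag{2}$$

*Proof Idea.* Averaging over $\theta$ multiplies the Hermite weight of degree $m$ by the $m$-th moment of a coordinate of $\theta$. This moment is zero for odd $m$, is $1/N$ for $m=2$, and is at most $3/N^2$ afterwards. ∎

By (1), only the matrices $H_j$ stand between the section estimator and error $O(1/N)$. The next lemma shows that they are jointly close to low rank.

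**Lemma 2.** *Every linear model satisfies $\sum_j\|H_j\|_*\le4h(p)$.*

*Proof Idea.* Each decision region is convex, so $H_j$ is a rank-one positive matrix minus a positive semidefinite one. Entropy controls the rank-one parts. The other parts have the same total trace, because $\sum_jH_j=0$. ∎

#### 3.2.2 Estimator 2: The Deflated Estimator

We would like to find the dominant subspace of the $H_j$ and integrate over it exactly. We cannot multiply by $H_j$. However, (2) says that the gradient of the section estimator is an approximate product $H_jG$. Since the estimator depends on $G$ only through $AG$, this gradient costs $N$ backward passes.

Two adjustments are needed. We round off the indicators $F_j$ in a thin layer so that their gradients can be sampled. We also combine the classes with random signs, so that the same $N$ backward passes serve all of them.

**Definition 3.** Let $N\ge4$, $\delta=1/(NC^2)$ and $M=N^3C^4$. The **deflated estimator** $\hat p$ is computed as follows, with all random draws independent.

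1. *Forward.* Draw standard Gaussian $G\in\mathbb R^{d\times N}$ and $G_0\in\mathbb R^{d\times2}$. Compute $AG$ and $AG_0$, and set $s_{ij}=|G_0^\top(a_i-a_j)|$. If $s_{ij}=0$ for some $i\ne j$, then $a_i=a_j$ almost surely, so one of the two classes is never predicted. Discard all such classes.

2. *Backward.* Draw diagonal $N\times N$ matrices $D_1,\dots,D_C$ of uniform signs, and uniform unit vectors $\theta_1,\dots,\theta_M\in\mathbb R^N$. For each $u$, let $j_u$ be the winning class of $y=b+AG\theta_u$. Let $i_u$ attain $\tau_u=\min_{i\ne j_u}(y_{j_u}-y_i)/s_{ij_u}$, an empty minimum being $+\infty$. Form
$$R=\frac{N}{\delta M}\sum_{u:\,\tau_u<\delta}\frac{e_{j_u}-e_{i_u}}{s_{i_uj_u}}\ \theta_u^\top D_{j_u}\ \in\mathbb R^{C\times N},$$
and compute $Z=A^\top R$.

3. *Forward.* Let the columns of $V$ be an orthonormal basis of the range of $Z$, and let $Q=I-VV^\top$. Draw a standard Gaussian $G'\in\mathbb R^{d\times N}$, and compute $AV$ and $AQG'$. With standard Gaussian vectors $\xi_u$ and uniform unit vectors $\theta'_u$, output
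$$\hat p=\frac1M\sum_{u=1}^M F(V\xi_u+QG'\theta'_u).$$

The sums over $u$ use only stored logits. The estimator therefore takes at most $4N+2$ passes, in three batches, and $O(N^4C^5+dN^2)$ further operations.

**Proposition 1.** *For every linear model, the deflated estimator is unbiased, and its **estimation error** satisfies*
$$\mathbb E\,|\hat p-p|^2\le\min\Big\{\frac2N,\ \frac{K(1+h(p))^2}{N^2}\Big\}.$$

*Proof Idea.* By (2), $Z$ is within Frobenius distance $O(1)$ of $\sum_jH_jGD_j$. The columns of the latter are independent with covariance $\sum_jH_j^2$. Lemma 2 then gives $\mathbb E\sum_j\|QH_j\|_F^2=O((1+h)^2/N)$. Step 3 replaces $H_j$ by $QH_jQ$ in (1). ∎

The cost thus adapts to the data point. If noise spreads the prediction over only a handful of classes, then $O(1/\varepsilon)$ passes suffice, however many classes the model has.

#### 3.2.3 Correcting for Non-Linearity

Let $F^f(z)$ be the one-hot prediction of the network itself at $x+\sigma z$, so that $p^{\rm robust}_\sigma=\mathbb EF^f_t(z)$. Let $\eta=\Pr[F^f(z)\ne F(z)]$. We use the linear model as a control variate.

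**Corollary 1.** *For any classifier $f$ and fresh standard Gaussian $z_1,\dots,z_N$, the estimator*
$$\hat p+\frac1N\sum_{l=1}^N\big(F^f(z_l)-F(z_l)\big)$$
*is unbiased for $\mathbb EF^f$, with mean squared error at most $K(1+h(p))^2/N^2+2\eta/N$.*

*Proof.* The two terms are independent, and $\mathbb E|F^f-F|^2=2\eta$. ∎

Hence $O((1+h)/\varepsilon+\eta/\varepsilon^2)$ passes and network evaluations estimate the true robustness, with no linearization bias.

## 4 Optimality

We now show that Proposition 1 cannot be improved, even if only the predicted class is of interest.

**Proposition 2.** *There is $c>0$ with the following property. Let $1\le T\le c\min\{C,d\}$ and $2\le h\le\ln C$. For every algorithm making at most $T$ passes, there is a linear model with $C$ classes, dimension $d$ and $h(p)\le h$ on which its estimate $\hat p_t$ satisfies*
$$\Pr\Big[\,|\hat p_t-p_t|\ge c\min\Big\{\frac hT,\frac1{\sqrt T}\Big\}\Big]>\frac13 .$$

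*Proof Idea.* Take the decision region $\{z:\|BGz\|_\infty<e^s\}$, where $B\in\mathbb R^{k\times n}$ and $G\in\mathbb R^{n\times n}$ are Gaussian and $n$ is a large multiple of $T$. No algorithm can reliably detect a rescaling of $G$ by $1+c/\sqrt{Tn}$. Such a rescaling moves the robustness by order $\ln k/\sqrt{Tn}$. Lemmas 1 and 2 show that the robustness otherwise fluctuates by only $O(\ln k/n)$. ∎

**Theorem 1.** *Let $C\ge2$, $d\ge1$ and $0<\varepsilon\le1/10$. The least number of passes that estimates $p_t$ to within $\varepsilon$, with probability at least $2/3$ on every linear model, is*
$$\Theta\Big(\min\Big\{C,\ d,\ \frac{\log C}{\varepsilon},\ \frac1{\varepsilon^2}\Big\}\Big).$$
*The same holds for estimating the whole vector $p$ in Euclidean norm.*

Finally, backward passes are necessary for the improvement.

**Proposition 3.** *There is $c>0$ such that, for $1\le T\le cd$, every algorithm making at most $T$ forward passes and no backward passes has $\Pr[|\hat p_t-p_t|\ge c/\sqrt T]>1/3$ on some two-class linear model.*

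## 5 Conclusion

Monte Carlo sampling and the analytical formula are each optimal only at one end of the range of accuracies. When $d\ge C$, there is a wide range between them, $\log C\ll1/\varepsilon\ll C/\log C$, in which the optimal cost is $\Theta(\varepsilon^{-1}\log C)$ passes. At an individual data point, the entropy of the noisy prediction takes the place of $\log C$.

Future directions include reducing the logit-space arithmetic enough for an empirical evaluation, and sharing passes across several noise scales.

## A Appendix

### A.1 Known Results Used

**Hermite expansion** [O'Donnell, 2014, Chapter 11]. Write $\phi=\sum_m\phi^{=m}$ for the orthogonal decomposition by Hermite degree, and let $w_m(\phi)=\mathbb E(\phi^{=m})^2$. If $z,z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then
$$\mathbb E\,\phi(z)\psi(z')=\sum_m\rho^m\,\mathbb E[\phi^{=m}\psi^{=m}].\tag{3}$$
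Functions in the Gaussian Sobolev space, which contains Lipschitz functions and polynomials, satisfy $\mathbb E|\nabla\phi|^2=\sum_m m\,w_m(\phi)$. In degree two,
$$\phi^{=2}(z)=\tfrac12(z^\top H_\phi z-\operatorname{tr}H_\phi),\qquad \|H_\phi\|_F^2=2w_2(\phi)\le2\,\mathbb E\phi^2.\tag{4}$$

**Convex conditioning** [Brascamp and Lieb, 1976]. A standard Gaussian vector conditioned on a convex set of positive measure has covariance $\preceq I$.

**Lower tail of a sample covariance** [Oliveira, 2016; Theorem 3.1 of the arXiv version]. There is an absolute constant $K_0$ with the following property. Let $x_1,\dots,x_N\in\mathbb R^r$ be i.i.d., with $\mathbb Ex_1x_1^\top=\Sigma$ and $\mathbb E\langle v,x_1\rangle^4\le9(v^\top\Sigma v)^2$ for all $v$. For $\beta\in(0,1)$, with probability at least $1-\beta$,
$$\frac1N\sum_lx_lx_l^\top\succeq\Big(1-K_0\sqrt{\frac{r+2\ln(2/\beta)}N}\Big)\Sigma .\tag{5}$$

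### A.2 Proofs for Section 3

**Proof of Lemma 1.** Each $G\theta$ is standard Gaussian. So $\phi\mapsto S_\phi$ preserves means and is a contraction in $L^2$.

For fixed $\theta$, the coordinates of $G\theta$ are orthonormal linear forms in the entries of $G$. Hence $\phi^{=m}(G\theta)$, and its average $S_m:=S_{\phi^{=m}}$, have pure Hermite degree $m$ in $G$. The vectors $G\theta$ and $G\theta'$ have cross-covariance $\langle\theta,\theta'\rangle I$. By (3), with $\theta,\theta'$ independent,
$$\mathbb ES_m^2=\lambda_mw_m(\phi),\qquad\lambda_m=\mathbb E\langle\theta,\theta'\rangle^m .$$
Here $\lambda_m=0$ for odd $m$, and $\lambda_{m+2}=\lambda_m(m+1)/(N+m)$ for even $m$. Thus $\lambda_2=1/N$, and $\lambda_m\le\lambda_4\le3/N^2$ for $m\ge4$. Summing over $m\ge1$ and using (4) gives (1).

By (4), $S_2=\frac12\big(\operatorname{tr}(G^\top H_\phi G)/N-\operatorname{tr}H_\phi\big)$, so $\nabla S_2=H_\phi G/N$. If $\phi$ is Lipschitz, so is $S_\phi$, and
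$$\mathbb E\|\nabla(S_\phi-S_2)\|_F^2=\sum_{m\ge4}m\lambda_mw_m(\phi).$$
For $N\ge4$ and $m\ge2$ we have $(m+2)(m+1)\le m(N+m)$. So $m\lambda_m$ is non-increasing along even $m\ge 2$, and is at most $12/N^2$ for $m\ge4$. This gives (2). ∎

**Proof of Lemma 2.** Classes with $p_j=0$ have $H_j=0$. For the others, let $\mu_j$ and $\Sigma_j$ be the mean and covariance of $z$ conditioned on the convex set $\{F_j=1\}$. Then
$$H_j=p_j\mu_j\mu_j^\top-p_j(I-\Sigma_j),\qquad I-\Sigma_j\succeq0 .$$
Consequently,
$$\|H_j\|_*\le p_j|\mu_j|^2+p_j\operatorname{tr}(I-\Sigma_j)=2p_j|\mu_j|^2-\operatorname{tr}H_j.$$
Since $\sum_jF_j=1$, we have $\sum_jH_j=0$, and so $\sum_j\|H_j\|_*\le2\sum_jp_j|\mu_j|^2$.

The last step is standard. By Jensen's inequality,
$$e^{|\mu_j|^2}\le\mathbb E\big[e^{\langle\mu_j,z\rangle}\mid F_j=1\big]\le e^{|\mu_j|^2/2}/p_j ,$$
so $|\mu_j|^2\le2\ln(1/p_j)$. ∎

**Lemma A.1.** *In Definition 3, the matrix $X=\sum_jH_jGD_j$ satisfies $\mathbb E\|Z-X\|_F^2\le27$.*

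*Proof.* Discarding classes in Step 1 does not change $F$, so we may assume that the rows of $A$ are distinct. Given $G_0$, and writing $y=b+Az$, define
$$\phi_j(z)=\operatorname{clip}_{[0,1]}\Big(\min_{i\ne j}\frac{y_j-y_i}{\delta s_{ij}}\Big).$$
These functions are Lipschitz and piecewise affine, and $0\le\phi_j\le F_j$.

Write $s_{ij}=|a_i-a_j|\,\chi_{ij}$. Each $\chi_{ij}$ is the length of a planar standard Gaussian vector, so $\mathbb E\chi_{ij}=\mathbb E\chi_{ij}^{-1}=\sqrt{\pi/2}$. The slab $L_{ij}=\{z:|y_i-y_j|<\delta s_{ij}\}$ has Gaussian measure at most $\sqrt{2/\pi}\,\delta\chi_{ij}$. Almost everywhere,
$$\sum_j(F_j-\phi_j)^2\le\sum_{i<j}\mathbf 1_{L_{ij}},\qquad\sum_j|\nabla\phi_j|^2\le\sum_{i<j}\frac{\mathbf 1_{L_{ij}}}{\delta^2\chi_{ij}^2}.$$
Taking expectations over $z$ and $G_0$ gives
$$\mathbb E\sum_j(F_j-\phi_j)^2\le\frac{C^2\delta}2=\frac1{2N},\qquad\mathbb E\sum_j|\nabla\phi_j|^2\le\frac{C^2}{2\delta}=\frac{NC^4}2.\tag{6}$$

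By construction, almost surely,
$$Z=\frac NM\sum_{u=1}^M\sum_j\nabla\phi_j(G\theta_u)\,\theta_u^\top D_j .$$
Ties in the choice of $i_u$ do not matter, since affine functions that agree on a set of positive measure have the same gradient. By Fubini's theorem and dominated convergence, $\nabla S_{\phi_j}(G)=\mathbb E_\theta[\nabla\phi_j(G\theta)\theta^\top]$ for almost every $G$. So the mean of $Z$ over the $\theta_u$ is
$$\bar Z=N\sum_j\nabla S_{\phi_j}(G)D_j .$$

Put $X'=\sum_jH_{\phi_j}GD_j$. For fixed matrices $Y_j$, independence of the signs gives $\mathbb E\|\sum_jY_jD_j\|_F^2=\sum_j\|Y_j\|_F^2$. Combining this with (2), (4) and (6),
$$\mathbb E\|Z-\bar Z\|_F^2\le\frac{N^2}M\cdot\frac{NC^4}2=\frac12,$$
$$\mathbb E\|\bar Z-X'\|_F^2\le12\,\mathbb E\sum_j\phi_j^2\le12,$$
$$\mathbb E\|X'-X\|_F^2=N\,\mathbb E\sum_j\|H_{\phi_j-F_j}\|_F^2\le1 .$$
The triangle inequality in $L^2$ gives the bound $(\sqrt{1/2}+\sqrt{12}+1)^2<27$. ∎

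**Lemma A.2.** *With $h=h(p)$, we have $\mathbb E\sum_j\|QH_j\|_F^2\le K(1+h)^2/N$.*

*Proof.* Let $\Gamma=\sum_jH_j^2$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. The sum to be bounded is $\operatorname{tr}(Q\Gamma)$. By (4), $\operatorname{tr}\Gamma\le2$.

The numbers $\sqrt{\gamma_i}$ are the singular values of the block matrix $[H_1\ \cdots\ H_C]$. So Lemma 2 and the triangle inequality give $\sum_i\sqrt{\gamma_i}\le4h$. For every integer $r\ge0$, it follows that $\sqrt{\gamma_i}\le 4h/(r+1)$ for $i>r$, and hence
$$\gamma_{>r}:=\sum_{i>r}\gamma_i\le\frac{16h^2}{r+1}.\tag{7}$$

The columns of $X$ are independent copies of $x_1=\sum_j\epsilon_jH_jg$, with independent uniform signs $\epsilon_j$ and a standard Gaussian vector $g$. We have $\mathbb Ex_1x_1^\top=\Gamma$. Averaging first over the signs and then over $g$,
$$\mathbb E\langle v,x_1\rangle^4\le3\,\mathbb E\Big(\sum_j\langle H_jv,g\rangle^2\Big)^2\le9\Big(\sum_j|H_jv|^2\Big)^2=9(v^\top\Gamma v)^2 .$$

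Let $c_0=1/(12K_0^2)$ and $r=\lfloor c_0N\rfloor$. Let $\Pi$ project onto the top $\min\{r,d\}$ eigenvectors of $\Gamma$. Apply (5) to the columns of $\Pi X$. Except with probability at most $2e^{-c_0N}$,
$$\Pi XX^\top\Pi\succeq\frac N2\,\Pi\Gamma\Pi .$$
Since $QZ=0$, we have $Q\Pi X=Q(X-Z)-Q(I-\Pi)X$. On the event above, therefore,
$$\operatorname{tr}(Q\Gamma)\le\gamma_{>r}+\frac2N\|Q\Pi X\|_F^2\le\gamma_{>r}+\frac4N\|X-Z\|_F^2+\frac4N\|(I-\Pi)X\|_F^2 .$$
Off the event, $\operatorname{tr}(Q\Gamma)\le2$. Now $\mathbb E\|(I-\Pi)X\|_F^2=N\gamma_{>r}$, so Lemma A.1 yields
$$\mathbb E\operatorname{tr}(Q\Gamma)\le5\gamma_{>r}+108/N+4e^{-c_0N}.$$
The claim follows from (7) and $r+1\ge c_0N$. ∎

**Proof of Proposition 1.** Condition on Steps 1 and 2, and let
$$\psi_j(z)=\mathbb E_\xi F_j(V\xi+Qz)=\mathbb E[F_j(z)\mid Qz].$$
Then $\mathbb E\psi_j=p_j$ and $\sum_j\operatorname{Var}\psi_j\le1$. Since $\mathbb E[zz^\top-I\mid Qz]=Q(zz^\top-I)Q$, we have $H_{\psi_j}=QH_jQ$.

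Given $G'$ as well, $\hat p$ is an average of $M$ independent one-hot vectors with mean $(S_{\psi_j}(G'))_j$. By Lemma 1, $\hat p$ is unbiased and
$$\mathbb E|\hat p-p|^2\le\frac1M+\min\Big\{\frac1N,\ \frac1{2N}\,\mathbb E\sum_j\|QH_jQ\|_F^2+\frac3{N^2}\Big\}.$$
Lemma A.2 and $M\ge N^2$ complete the proof. ∎

### A.3 Proofs for Section 4

We start with a standard two-hypothesis argument.

**Lemma A.3.** *Let $g$ be a standard Gaussian vector, let $B$ be independent of $g$, and let $\alpha=1/(4\sqrt J)$. Under hypothesis $\nu\in\{0,1\}$, an algorithm sees $B$ and at most $J$ adaptively chosen scalar linear measurements of $e^{\nu\alpha}g$. It outputs an estimate $\hat\pi$ of a quantity $\pi_\nu$ determined by $(B,e^{\nu\alpha}g)$.*

*Suppose $\Delta=|\mathbb E\pi_0-\mathbb E\pi_1|>0$ and both $\pi_\nu$ have standard deviation at most $\Delta/20$. Then under some hypothesis $\nu$, we have $\Pr[|\hat\pi-\pi_\nu|\ge\Delta/4]\ge0.37$.*

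*Proof.* Condition on $B$ and on the algorithm's randomness. By Gram–Schmidt and padding, we may assume that it makes exactly $\min\{J,\dim g\}$ measurements, along orthonormal vectors. By rotation invariance, the answers are then i.i.d. $\mathcal N(0,e^{2\nu\alpha})$.

The Kullback–Leibler divergence between the two transcripts is thus at most
$$J\big(\alpha+\tfrac12(e^{-2\alpha}-1)\big)\le J\alpha^2=\tfrac1{16}.$$
By Pinsker's inequality, their total variation distance is less than $0.18$.

The two events $\{|\hat\pi-\mathbb E\pi_\nu|<\Delta/2\}$ are disjoint. So one of them fails, under its own hypothesis, with probability at least $0.41$. By Chebyshev's inequality, $|\pi_\nu-\mathbb E\pi_\nu|>\Delta/4$ has probability at most $0.04$. ∎

**Lemma A.4.** *Let $100\le n\le k\le e^{\sqrt n}$ and $\ell=\ln k$. For independent standard Gaussian $B\in\mathbb R^{k\times n}$ and $G\in\mathbb R^{n\times n}$, define*
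$$\pi(s)=\Pr_{z\sim\mathcal N(0,I_n)}\big[\|BGz\|_\infty<e^s\big].$$

*(a) For every $s$, $\operatorname{Var}\pi(s)\le K\ell^2/n^2$.*

*(b) For every $0<\alpha\le1/\ell$, there is $s$ with $\mathbb E\pi(s)-\mathbb E\pi(s-\alpha)\ge c\,\alpha\ell$.*

*Proof of (a).* Put $L=4\ln(2k+1)$. For any matrix $W$ with $k$ rows, consider the linear model with logits $0$ and $\pm(Wv)_i-e^s$. Up to a null set, $\{v:\|Wv\|_\infty<e^s\}$ is one of its decision regions. By Lemma 2, the indicator $\phi$ of this set has $\|H_\phi\|_*\le L$. We bound the two terms in the law of total variance.

*Variance due to $G$.* Let $\chi$ be the length of an independent standard Gaussian vector in $\mathbb R^n$, and let $\omega(v)=\Pr_{B,\chi}[\chi\|Bv\|_\infty<e^s]$. Writing $z=\chi\theta$ shows that $\mathbb E[\pi(s)\mid G]=S_\omega(G)$.

The function $\omega$ is an average of indicators as above, so $\|H_\omega\|_*\le L$. It is radial, so $H_\omega$ is a multiple of $I_n$, and $\|H_\omega\|_F^2\le L^2/n$. Lemma 1 with $N=n$ gives
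$$\operatorname{Var}\mathbb E[\pi(s)\mid G]\le\frac{L^2}{2n^2}+\frac3{n^2}.$$

*Variance due to $B$.* For $r>0$, let $\phi_r(y)=\mathbf 1[r\|y\|_\infty<e^s]$ on $\mathbb R^k$. This function is invariant under signed permutations. So its odd Hermite parts vanish, $H_{\phi_r}$ is a multiple of $I_k$, and $w_2(\phi_r)\le L^2/(2k)$.

Let $z,z'$ be independent standard Gaussian vectors, and let $\rho$ be the cosine of the angle between $Gz$ and $Gz'$. Given $G,z,z'$, the vectors $BGz/|Gz|$ and $BGz'/|Gz'|$ are standard Gaussian with cross-covariance $\rho I$. Apply (3) to $\phi_{|Gz|}$ and $\phi_{|Gz'|}$, use Cauchy–Schwarz, and average over $G,z,z'$. This gives
$$\mathbb E\operatorname{Var}(\pi(s)\mid G)\le\frac{L^2}{2k}\,\mathbb E\rho^2+\mathbb E\rho^4 .$$
Since $k\ge n$, it remains to show that $\mathbb E\rho^4\le K/n^2$.

Put $u=Gz/|z|$. Splitting $z'$ along $z$ and orthogonally to it gives $Gz'=\zeta u+\beta g$. Here $u,g\sim\mathcal N(0,I_n)$, $\zeta\sim\mathcal N(0,1)$ and $\beta^2\sim\chi^2_{n-1}$ are independent. Now split $g$ into a component $g_1\sim\mathcal N(0,1)$ along $u$ and an orthogonal part of length $\beta'$, where $\beta'^2\sim\chi^2_{n-1}$. Then
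$$|\rho|\le\frac{\big|\,\zeta|u|+\beta g_1\big|}{\beta\beta'},\qquad\text{so}\qquad\mathbb E\rho^4\le3\,\mathbb E\Big(1+\frac{|u|^2}{\beta^2}\Big)^2\,\mathbb E\beta'^{-4}\le\frac K{n^2}.$$
The last step uses $\mathbb E|u|^4=n(n+2)$ and $\mathbb E\beta^{-4}=1/((n-3)(n-5))$.

*Proof of (b).* We have $\mathbb E\pi(s)=\Pr[\Lambda<s]$, where
$$\Lambda=\ln\chi+\ln\chi'+\ln\|y\|_\infty,$$
and $\chi^2,\chi'^2\sim\chi_n^2$ and $y\sim\mathcal N(0,I_k)$ are independent. By Chebyshev's inequality, each of $\chi^2,\chi'^2$ lies within $2\sqrt n$ of $n$ with probability at least $1/2$.

Define $t_0$ by $\Pr[|y_1|>t_0]=1/k$, so that $t_0^2\ge c\ell$. Then $\Pr[\|y\|_\infty\le t_0]\le e^{-1}$. Shifting the Gaussian density gives $\Pr[|y_1|>t_0+v]\le e^{-t_0v}/k$ for $v\ge0$. Hence $\Pr[\|y\|_\infty>t_0+2/t_0]\le e^{-2}$.

So with probability at least $(1-e^{-1}-e^{-2})/4>1/9$, the variable $\Lambda$ lies in a fixed interval of length at most $K/\sqrt n+2/t_0^2$. This length is $O(1/\ell)$, because $\ell\le\sqrt n$. Cover the interval by at most $K/(\alpha\ell)$ intervals of the form $[s-\alpha,s)$. One of them has probability at least $c\,\alpha\ell$. ∎

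**Proof of Proposition 2.** Let $n=\kappa T$, where $\kappa\ge100$ is an integer constant chosen below. Let
$$k=\min\{\lfloor(C-3)/2\rfloor,\ \lfloor e^{\sqrt n}\rfloor\},\qquad\ell=\ln k,\qquad\alpha=\frac1{4\sqrt{Tn}}=\frac{\sqrt\kappa}{4n}.$$
If the constant in the statement is small in terms of $\kappa$, then $k\ge n$ and $d\ge n+1$. Also $\alpha\le1/\sqrt n\le1/\ell$. Take $B,G$ and $s$ from Lemma A.4(b).

*The models.* Let $h'=\min\{h,\sqrt n\}$. Then $2\le h'\le2\ln(2k+1)$, so
$$q=\frac{h'}{5\ln(2k+1)}\in(0,1).$$
Choose $v_0>0$ with $\Pr[|z_{n+1}|<v_0]=q$, and write $\bar z=(z_1,\dots,z_n)$. Under hypothesis $\nu\in\{0,1\}$, the model has:

- the class $t$, with logit $0$;
- $2k$ classes with logits $\pm(e^{\nu\alpha}BG\bar z)_i-e^s$;
- two gate classes with logits $\lambda(\pm z_{n+1}-v_0)$, where $\lambda>0$;
- $C-2k-3$ classes with constant logit $-1$.

Class $t$ is the unique prediction at $z=0$. The vector $b$ does not depend on $B$, $G$ or $\nu$. For every $\lambda$,
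$$p_t=q\,\pi(s-\nu\alpha).$$

*Entropy.* For fixed $B,G,\nu$, the total probability of the first $2k+1$ classes tends to $q$ as $\lambda\to\infty$. Fix a non-random $\lambda$ so large that, under both hypotheses, this total is at most $2q$ with probability at least $0.99$. On that event, grouping those classes together gives
$$h(p)\le\ln3+2q\ln(2k+1)=\ln3+0.4h'\le h'\le h .$$

*Hardness.* Given $B$, each pass can be simulated with one product by $e^{\nu\alpha}G$ or its transpose, that is, with $n$ linear measurements. We apply Lemma A.3 with $J=Tn$, $\pi_\nu=\pi(s-\nu\alpha)$ and $\hat\pi=\hat p_t/q$.

By Lemma A.4, $\Delta\ge c\sqrt\kappa\,\ell/n$, and both standard deviations are at most $K\ell/n$. These constants do not depend on $\kappa$, so a large enough $\kappa$ meets the condition of Lemma A.3. Under some hypothesis, with probability at least $0.37$,
$$|\hat p_t-p_t|\ge\frac{q\Delta}4\ge\frac{c\,h'}T\ge c\min\Big\{\frac hT,\frac1{\sqrt T}\Big\}.$$
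This event and the entropy bound hold together with probability at least $0.36$. By averaging, some fixed model with $h(p)\le h$ has failure probability at least $0.36>1/3$. ∎

**Proof of Theorem 1.** The whole matrix $A$, and hence $p$, is determined by $\min\{C,d\}$ passes. The other two upper bounds follow from Proposition 1, Markov's inequality and $h(p)\le\ln C$.

For the lower bound, let $T_*$ be the minimum in the statement. Suppose $1\le T\le c'T_*$ for a small enough constant $c'$. Then $\ln C\ge2$, Proposition 2 applies with $h=\ln C$, and the error it guarantees exceeds $\varepsilon$.

Zero passes never suffice. Indeed, for $b=(0,-1,\dots,-1)$, the value $p_1$ can equal $1$ or be arbitrarily close to $1/2$. Finally, estimating $p$ is at least as hard as estimating $p_t$. ∎

**Proof of Proposition 3.** Let $g\sim\mathcal N(0,I_d)$ and $\alpha=1/(4\sqrt T)$. Under hypothesis $\nu$, take the logits $0$ and $e^{\nu\alpha}\langle g,z\rangle/\sqrt d-1$. A forward pass is one linear measurement of $e^{\nu\alpha}g$. With $\Phi$ the standard normal CDF, the robustness is
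$$\pi_\nu=\Psi\big(e^{\nu\alpha}|g|/\sqrt d\big),\qquad\Psi(r)=\Phi(1/r).$$
The function $\Psi$ is 1-Lipschitz on $(0,\infty)$, and $\Psi'\le-c$ on $[1,2]$. Moreover,
$$\mathbb E\big(|g|/\sqrt d-1\big)^2\le\mathbb E\big(|g|^2/d-1\big)^2=2/d .$$
So $\pi_\nu$ is within $K/\sqrt d$ of the constant $\Psi(e^{\nu\alpha})$ in $L^2$. Both standard deviations are therefore at most $K/\sqrt d$, and $\Delta\ge c/\sqrt T-2K/\sqrt d$. When $T/d$ is below a small absolute constant, Lemma A.3 applies with $J=T$ and gives the claim. ∎
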